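# Theoretical Analysis of Selection and the k-Secretary Problem under Memory Constraints through Local Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ keys arrive in random order, one can approximately locate the $k$-th best key, or accept online $k$ keys of nearly maximum total value, while storing very few keys. However, the amount of memory these tasks require has remained open. The best known $k$-secretary algorithm with the optimal competitive ratio $1-O(1/\sqrt k)$ uses $O(\log k)$ words, and the trade-off between memory and error for selection is understood only near its two endpoints. In this paper, we settle both questions for comparison-based algorithms. Two stored keys and a constant number of counters achieve the optimal competitive ratio, and one stored key does not. For selection in one pass with $m$ stored keys, the optimal expected rank error is $\Theta((k/m^2)^{1/3})$, with no logarithmic loss, from constant $m$ up to $m$ of order $\sqrt k$. Our algorithms treat the stored keys as a learned model of the rank function and retrain it locally, building on Zeighami and Shahabi's analysis of learned database operations.

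## 1 Introduction

Random arrival order makes order statistics much cheaper to compute. The median can be found in one pass with $O(\sqrt n)$ stored keys (Munro & Paterson, 1980), and an online algorithm that may accept $k$ keys can collect a $1-O(1/\sqrt k)$ fraction of the optimal value (Kleinberg, 2005). However, less is known when memory is scarce. Qiao & Zhang (2025) ask how much memory is needed to match Kleinberg's ratio, and show that $O(\log k)$ words suffice. For selection, they obtain rank error $O(\sqrt k)$ with $O(\log k)$ words. McGregor & Valiant (2012) obtain error $n^{1/3+o(1)}$ for the median with constant memory. To our knowledge, no optimal algorithm was known between constant memory and the memory needed for an exact answer.

We approach these questions with an idea from learned databases. Zeighami & Shahabi (2024) show that a frozen model of the rank function acquires an error of at least the square root of the number of later insertions, up to a constant. They conclude that a model only needs square-root accuracy, and that smaller errors should be obtained by retraining on small parts of the domain. Their data structures retrain from the stored dataset. We show that local retraining still works when the dataset has been discarded, because a short stretch of future arrivals can serve as the training set.

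| Problem | Memory | Guarantee | Source |
|---|---|---|---|
| $k$-secretary | $O(\log k)$ words | ratio $1-O(1/\sqrt k)$ | Qiao & Zhang |
| | **2 keys, $O(1)$ counters** | ratio $1-O(1/\sqrt k)$ | Theorem 4.1 |
| | **1 key, any counters** | ratio $\le 1-\Omega(\log^{1/4}k/\sqrt k)$ | Theorem 4.2 |
| Selection | $O(1)$ words | error $n^{1/3+o(1)}$ (median) | McGregor & Valiant |
| | $O(\log k)$ words | error $O(\sqrt k)$ | Qiao & Zhang |
| | $O(\sqrt k)$ words | exact with probability 0.99 | Munro & Paterson; Qiao & Zhang |
| | **$\Theta(m)$ words** | error $\Theta((k/m^2)^{1/3})$ | Theorems 3.1, 4.3 |

*Table 1. Results for one pass over a random-order stream.*

### 1.1 Summary of Results

**Local Retraining.** Our algorithms store a few keys, each with an estimate of its rank among the arrivals so far. A newly stored key inherits the estimate of a nearby old key, corrected by counting later arrivals between the two. The added error scales with the square root of their distance from the target, however the two keys were chosen.

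**The k-Secretary Problem.** We keep one threshold and one candidate to replace it, and achieve the optimal ratio. With a single key this ratio is unattainable, even if all other memory is free. Thus, the number of keys required is exactly two.

**Selection.** We determine the optimal error up to a constant factor. Constant memory gives error $O(k^{1/3})$. This improves both the memory and the error of Qiao & Zhang, and removes the $n^{o(1)}$ factor of McGregor & Valiant. As an intermediate example, $n^{1/4}$ keys locate the median to within $\Theta(n^{1/6})$ ranks.

Related work, implementation details and all proofs appear in the appendix.

## 2 Preliminaries

### 2.1 Problem Setting

**Setup.** A set of $n$ distinct keys is read once, in uniformly random order. The integers $1\le k\le n$ are known. In the analysis we identify each key with its rank, where rank 1 is best. We write $C$ for an absolute constant that may change between occurrences, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

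**Memory.** Algorithms may be randomized, and can only copy and compare keys. A word holds one key or $O(\log n)$ bits, as in Qiao & Zhang (2025). The arrival being inspected is not counted as stored. Our upper bounds count all words. Our lower bounds count only stored keys.

**Problem Definition.** In *selection*, the algorithm outputs a stored key $y$, and its error is $|y-k|$. In the *$k$-secretary problem*, the keys have values $v_1>\dots>v_n\ge0$. The algorithm irrevocably accepts or rejects each arrival, and may accept at most $k$. Its competitive ratio is the infimum, over all values, of the expected accepted value divided by $v_1+\dots+v_k$.

### 2.2 Rank Models

**Arrival Times.** Give each key $z$ an independent uniform arrival time $U_z\in(0,1]$. Appendix B shows how an algorithm simulates this clock. For the analysis only, we also give independent times to the integers outside $[1,n]$, which we call *virtual* keys. For a set of times $A$ and integers $x\le y$, let
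$$N_A(x,y)=|\{z:x<z\le y,\ U_z\in A\}|,\qquad N_A(y,x)=-N_A(x,y).$$

**Stages.** Define
$$\rho_i=k(2/3)^i,\qquad \tau_i=\frac1{1+\rho_i},\qquad \lambda_i=1-\tau_i=\rho_i\tau_i,\qquad \sigma_i=\sqrt{k\rho_i}.$$
Let $J$ be the largest index with $\rho_J\ge k^{-1/3}$. For $1\le i\le J$, *stage* $i$ is the time interval $(\tau_{i-1},\tau_i]$. Its second half is denoted $T_i$, and has length $h_i=\lambda_i\tau_{i-1}/4$. Since $k^{-1/3}\le\rho_i\le k$, we have, wherever the terms are defined,
$$\frac1{\tau_i\lambda_i}\le2\Big(\rho_i+\frac1{\rho_i}\Big)\le4\sigma_i,\qquad h_i,\,h_{i+1}\ge\frac{\tau_i\lambda_i}6.\tag{1}$$

**Pivots.** A *pivot* is a number $x\in\{0,\dots,n\}$, represented by the key $x$, or by a sentinel for the values $0$ and $n$. One comparison tests whether an arrival is at most $x$. The *prefix rank* of $x$ is $r_i(x)=N_{(0,\tau_i]}(0,x)$. A *rank model* is a set of pivots with estimates $\hat r_i(x)$. Its error at $x$ is $e_i(x)=\hat r_i(x)-r_i(x)$.

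## 3 Analysis through Local Retraining

We begin with a lower bound, which identifies the accuracy to aim for.

**Lower Bound from Staleness.** When a fraction $\lambda\le1/2$ of the stream remains, the final rank of a stored key near the target is still uncertain by about $\sqrt{\lambda k}$. This is the effect behind Theorem 3.1 of Zeighami & Shahabi (2024). If $\lambda$ is small, the remaining stream is also unlikely to supply a good answer.

**Theorem 3.1.** *There is a constant $c>0$ such that, for $k\le n/2$ and $1\le m\le c\sqrt k$, every selection algorithm that stores at most $m$ keys has expected error at least $c(k/m^2)^{1/3}$.*

**Analysis Framework Overview.** The following informal calculation suggests how to match this bound. Spreading $m$ pivots over the uncertain region gives spacing $g=\sqrt{\lambda k}/m$. A gap of length $g$ can be measured, from a $\lambda$ fraction of the stream, with error $\sqrt{g/\lambda}$. Retraining helps until this error equals $g$, which happens at $g=(k/m^2)^{1/3}$.

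Following Zeighami & Shahabi, we separate two tasks: bounding the error of retraining, and deciding where to place the models.

### 3.1 The Modeling Problem

Pivots depend on the data, so a concentration bound for a fixed interval does not apply to them. A union bound over all intervals would lose logarithms. We instead use a bound whose slack grows with the distance from the target.

Call a random variable $\Lambda\ge0$ *light* if $\mathbb P(\Lambda>t)\le4e^{-t}$ for all $t\ge0$. Every fixed moment of a light variable is bounded by a constant.

**Lemma 3.2.** *Let $S(x)$, $x\in\mathbb Z$, be a two-sided random walk with $S(k)=0$. Suppose its increments are independent, have mean zero and variance at most $v$, and lie in $[-1,1]$. For each $\theta\in(0,1]$ there is a light $\Lambda$ such that*
$$|S(x)|\le\theta v|x-k|+\Lambda/\theta\qquad\text{for all }x.$$

**The Retraining Rule.** Suppose $x$ is a pivot held throughout stage $i$, and $y$ is a pivot chosen by the middle of that stage. *Retraining $y$ from $x$* means setting
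$$\hat r_i(y)=\hat r_{i-1}(x)+N_{(\tau_{i-1},\tau_i]}(0,x)+\frac{\tau_i}{h_i}N_{T_i}(x,y),\tag{2}$$
rounded to a multiple of $1/k$. This needs $O(1)$ counters per pivot. Define
$$V_i(x)=\frac{\tau_i}{h_i}N_{T_i}(k,x)-N_{(0,\tau_i]}(k,x).$$

**Lemma 3.3.** *Retraining $y$ from $x$ gives*
$$|e_i(y)|\le|e_{i-1}(x)|+|V_i(x)|+|V_i(y)|+1/k.\tag{3}$$
*For each $\theta\in(0,1]$ there is a light $\Lambda$ such that*
$$|V_i(x)|\le\theta\tau_i|x-k|+\frac{6\Lambda}{\theta\lambda_i}\qquad\text{for all }x.\tag{4}$$
*Consequently, every random integer $Y$, with arbitrary dependence on the stream, satisfies*
$$\|V_i(Y)\|_2\le C\Big(\sqrt{\|Y-k\|_2/\rho_i}+1/\lambda_i\Big).\tag{5}$$

### 3.2 The Model Utilization Problem

Lemma 3.3 is useful when the pivots stay close to the target. Even the exact prefix rank $r_i(k)$, scaled by $1/\tau_i$, has standard deviation $\sigma_i$. A model with a single pivot attains this accuracy at every stage.

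**Theorem 3.4.** *There is an algorithm, the tracker, that stores two keys and $O(1)$ counters and holds at each time $\tau_i$, $0\le i\le J$, a pivot $X_i$ with $\|X_i-k\|_2\le C\sigma_i$.*

In each stage, the tracker estimates its distance from the target and takes a random step of about half that distance. It then retrains the new pivot from the old one. It never commits to an interval containing the target, so later steps can repair any mistake. This is why no union bound over the stages is needed.

## 4 Results

### 4.1 The k-Secretary Problem

**Theorem 4.1.** *There is a $k$-secretary algorithm that stores two keys and $O(1)$ counters and has competitive ratio $1-O(1/\sqrt k)$.*

The algorithm accepts each arrival that beats the tracker's pivot, until it has accepted $k$. By Kleinberg's lower bound, the loss $O(1/\sqrt k)$ is optimal even with unlimited memory. The second key is what allows small adjustments to the threshold, and it cannot be removed.

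**Theorem 4.2.** *For $n=2k$ and all sufficiently large $k$, every $k$-secretary algorithm that stores one key has competitive ratio at most $1-\Omega((\log k)^{1/4}/\sqrt k)$.*

### 4.2 Selection

**Theorem 4.3.** *For all $1\le k\le n$ and $1\le m\le\sqrt k$, there is a selection algorithm that uses $O(m)$ words and has expected error $O((k/m^2)^{1/3})$.*

The algorithm surrounds the tracker with a grid of $O(m)$ pivots, and retrains each grid from the previous one. The grid becomes sparser away from its center. An unusually large tracking error therefore reduces the resolution at the target without causing a failure. Together with Theorem 3.1, this gives the following.

**Corollary 4.4.** *There are constants $m_0$ and $c>0$ such that, for $k\le n/2$ and $m_0\le m\le c\sqrt k$, the optimal expected error of one-pass selection with $m$ stored keys is $\Theta((k/m^2)^{1/3})$.*

Ranks above the median are handled by reversing the order of the keys.

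## 5 Conclusion and Future Work

We have shown that exactly two stored keys are needed for an optimally competitive $k$-secretary algorithm, and determined the memory–error trade-off for one-pass selection up to constants. Both algorithms use rank models that are retrained locally on future arrivals.

Our lower bounds count keys. For algorithms that may encode keys arbitrarily and are charged in bits, logarithmic factors remain open. The exact loss with one stored key is also open, as is the memory needed for online allocation with several resource constraints.

## A Related Work

Munro & Paterson (1980) show that $\Theta(\sqrt n)$ keys are necessary and sufficient for the exact median in one random-order pass. We use their block of consecutive keys in Appendix C.6. Guha & McGregor (2009) obtain error $O(\sqrt k\log^2n)$ with constant memory and constant success probability. They also show that error $\varepsilon$ for the median requires $\sqrt{n/\varepsilon^3}$ bits, up to logarithmic factors. The exponent in Theorem 3.1 is therefore theirs. We include a short proof for stored keys to obtain a bound with no logarithmic loss.

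McGregor & Valiant (2012) first showed that constant memory can beat error $\sqrt n$, and their algorithm is the closest predecessor of our tracker. The idea of adopting keys late in the stream while only estimating their ranks should be credited to them. Qiao & Zhang (2025) give the previous best memory bound for the $k$-secretary problem, through a reduction to quantile estimation.

The tracker's damped steps are in the spirit of stochastic approximation (Robbins & Monro, 1951). Its classical application to quantiles (Tierney, 1983) uses arithmetic on the keys and assumptions on their density. Independent arrival times are a standard device (Bruss, 1984), and Lemma 3.2 is a standard exponential martingale bound. The proof of Theorem 4.2 views successive stored keys as the arms of a bandit with infinitely many arms (Berry et al., 1997).

From Zeighami & Shahabi (2024) we take the square-root accuracy target, retraining on small regions, and the separation of modeling from model utilization. They study indexing, cardinality estimation and sorting, and consider neither of our problems.

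## B Formalized Setup and Operations

Our algorithms use the clock only to decide where a time interval ends. Each endpoint $t'$ is determined by the time the previous endpoint $t$ is reached. Suppose $n'$ keys remain at time $t$. Conditionally on the past, their times are independent and uniform in $(t,1]$. The number arriving by $t'$ is thus $\mathrm{Bin}(n',(t'-t)/(1-t))$, independently of their order. Drawing this number and reading that many keys simulates the clock exactly.

There are $O(\log(k+1))$ stages. All endpoints and estimates are rationals with $O(\log n)$ bits. A binomial variable can be drawn one trial at a time, using random bits and $O(1)$ words. No real-number storage is needed.

## C Proofs

### C.1 Proof of Theorem 3.1

Represent the stream by $n$ i.i.d. uniform numbers in $[0,1]$, where smaller is better. Their relative order is uniformly random. Let $w$ be the largest odd integer at most $c_0(k/m^2)^{1/3}$, for a small constant $c_0$. It exists if $c\le c_0^{3/2}$. Call the $w$ keys with ranks closest to $k$ *good*. Their ranks lie in $[k/2,3n/4]$.

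Let $q=\lfloor n/(4w)\rfloor\ge n/(8w)$. With probability at least $3/4$, no good key is among the last $q$ arrivals. Next, apply Markov's inequality to the number of keys below $k/(40n)$ and the number above $79/80$. With probability at least $9/10$, every good key lies in $[k/(40n),79/80]$.

Condition on the first $n-q$ arrivals and the algorithm's coins, and consider a stored key $u$ in this range. Its final rank is a constant plus a $\mathrm{Bin}(q,u)$ variable, whose variance is at least $k/(Cw)$. Every atom of a binomial distribution is at most $C$ divided by its standard deviation. Hence this key is good with probability at most $Cw^{3/2}/\sqrt k$.

The output is one of the $m$ stored keys or one of the last $q$ arrivals. It is therefore good with probability at most
$$\frac14+\frac1{10}+\frac{Cmw^{3/2}}{\sqrt k}\le\frac12$$
for small $c_0$. The expected error is at least $w/4\ge c_0(k/m^2)^{1/3}/12$. ∎

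### C.2 Proofs of Lemmas 3.2 and 3.3

**Lemma 3.2.** Since $e^u\le1+u+u^2$ for $|u|\le1$, each increment $\zeta$ satisfies $\mathbb Ee^{\pm\theta\zeta}\le e^{\theta^2v}$. For each of the four choices of signs, $\exp(\pm\theta S(k\pm j)-\theta^2vj)$ is therefore a nonnegative supermartingale in $j\ge0$, starting at 1. It ever exceeds $e^t$ with probability at most $e^{-t}$. Thus $\Lambda=\sup_x(\theta|S(x)|-\theta^2v|x-k|)$ is light. ∎

**Lemma 3.3.** The true prefix rank satisfies
$$r_i(y)=r_{i-1}(x)+N_{(\tau_{i-1},\tau_i]}(0,x)+N_{(0,\tau_i]}(x,y).$$
Subtracting this from (2) gives $e_i(y)=e_{i-1}(x)+V_i(y)-V_i(x)$ before rounding, which proves (3).

Put $b=\tau_i/h_i$, so that $2\le b\le6/\lambda_i$. The increments of $V_i$ are $b\mathbf 1[U_z\in T_i]-\mathbf 1[U_z\le\tau_i]$. They have mean zero, absolute value at most $b$, and variance $\tau_i(b-1)$. Lemma 3.2 applied to $V_i/b$, with $v=\tau_i/b$, gives (4). For (5), take norms in (4) with $\theta=\min\{1,(\tau_i\lambda_i\|Y-k\|_2)^{-1/2}\}$. ∎

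### C.3 Proof of Theorem 3.4

**Construction.** Start with $X_0=0$ and $\hat r_0(0)=0$. At time $\tau_i$, for $i<J$, compute the estimated offset
$$Z=\hat r_i(X_i)/\tau_i-k.$$
If $|Z|<2/h_{i+1}$, set $X_{i+1}=X_i$. Otherwise, watch the arrivals in the window $(\tau_i,\tau_i+2/|Z|]$, which lies in the first half of stage $i+1$.

- If $Z<0$, let $X_{i+1}$ be the smallest of them that exceeds $X_i$, or the sentinel $n$ if there is none.
- If $Z>0$, let $X_{i+1}$ be the largest of them that is at most $X_i$, or the sentinel $0$ if there is none.

In every case, retrain $X_{i+1}$ from $X_i$, and discard $X_i$ at the end of the stage.

**Space Consumption.** One register holds $X_i$. The other holds the current candidate for $X_{i+1}$.

**Accuracy.** Put $a_i=\|X_i-k\|_2$. We prove $a_i\le K\sigma_i$ by induction, for a large constant $K\ge1$. Below, $C$ does not depend on $K$. The base case is $a_0=k=\sigma_0$. Assume the claim up to $i<J$, and write $X,a,\tau,\lambda,\sigma$ for the quantities with index $i$.

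*Step 1: the model error.* By (1), $1/\lambda_l^2\le4\sigma_l/\rho_l$. Hence (3) and (5) give
$$\|e_i(X)\|_2\le C\sum_{l=1}^i\sqrt{K\sigma_l/\rho_l}\le C\sqrt{K\sigma/\rho_i},$$
because $\sqrt{\sigma_l/\rho_l}=(k/\rho_l)^{1/4}$ is at least 1 and grows geometrically. Using (1) again,
$$\|e_i(X)\|_2/\tau\le C\sqrt{K\sigma/(\tau\lambda)}\le C\sqrt K\sigma.$$

*Step 2: the estimated offset.* Let $W(x)=N_{(0,\tau]}(k,x)-\tau(x-k)$. Lemma 3.2 with $\theta=1/100$ and $v=\tau\lambda$, together with (1), gives a light $\Lambda$ such that
$$\frac{|W(x)|}{\tau\lambda}\le\frac{|x-k|}{100}+400\sigma\Lambda\qquad\text{for all }x.\tag{6}$$
We have $Z=X-k+\nu$, where
$$\nu=\frac{e_i(X)+(r_i(k)-\tau k)+W(X)}{\tau}.$$
Since $\|r_i(k)-\tau k\|_2=\tau\sigma$, Step 1 and (6) imply
$$\|\nu\|_2\le a/100+C\sqrt K\sigma.\tag{7}$$

*Step 3: the move.* Let $X'$ be the new pivot when virtual keys are also allowed. Then $X_{i+1}$ is the projection of $X'$ onto $[0,n]$, so $|X_{i+1}-k|\le|X'-k|$. Define
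$$Y=Z+N_{(\tau,1]}(X,X')/\lambda.$$
If there is no move, then $|Y|=|Z|\le C\sigma$ by (1).

Otherwise, condition on all arrivals up to time $\tau$, including virtual ones. List the remaining keys on the chosen side of $X$, nearest first. Each falls in the window independently with probability $p=2/(\lambda|Z|)$. The position $G$ of $X'$ in this list is geometric, with mean $1/p$ and second moment at most $2/p^2$. Thus the conditional expectation of $(|Z|-G/\lambda)^2$ is at most $Z^2-Z^2+Z^2/2$. Also, $N_{(\tau,1]}(X,X')$ equals $G$ if $Z<0$, and equals $1-G$ if $Z>0$. Combining the cases and using $1/\lambda\le4\sigma$,
$$\|Y\|_2\le\|Z\|_2/\sqrt2+C\sigma.\tag{8}$$

*Step 4: contraction.* The identity $N_{(\tau,1]}(X,X')=\lambda(X'-X)-W(X')+W(X)$ gives
$$X'-k=Y-\nu+\frac{W(X')-W(X)}\lambda.$$
Apply (6), move the term $|X'-k|/100$ to the left, and take norms. By (8),
$$0.99\,a_{i+1}\le\frac{a+\|\nu\|_2}{\sqrt2}+\|\nu\|_2+\frac a{100}+C\sigma.$$
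Substituting (7) yields $a_{i+1}\le(\tfrac34K+C\sqrt K)\sigma$. Since $3/4<\sqrt{2/3}$, this is at most $K\sigma_{i+1}$ for large $K$. ∎

### C.4 Proof of Theorem 4.1

**Construction.** If $k=n$, accept everything. Otherwise run the tracker. Let $X(t)$ be $0$ for $t\le\tau_0$, be $X_i$ on $(\tau_i,\tau_{i+1}]$ for $i<J$, and be $X_J$ after $\tau_J$. A key $z$ *qualifies* if $z\le X(U_z)$. Accept the first $k$ qualifying keys. This adds one counter to the tracker.

**Threshold Error.** For $t\le\tau_{i+1}$ we have $\sigma_i\le\sqrt{3k/(2t)}$. Also $k\tau_0\le1$ and $\sigma_J\le Ck^{1/3}$. Theorem 3.4 therefore gives
$$\int_0^1\mathbb E|X(t)-k|\,dt\le C\sqrt k.\tag{9}$$

**Exhaustion Time.** Let $B$ count the qualifying keys of rank above $k$. Consider the time interval $A$ on which $X_i$ is the threshold. By Lemma 3.2 with $\theta=1$ and $v=|A|$, it contributes at most $2|A||X_i-k|+\Lambda$ to $B$, for a light $\Lambda$. Hence $\mathbb EB\le C\sqrt k+C(J+1)\le C\sqrt k$.

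Let $t^*$ be the time of the $k$-th qualifying arrival, or 1 if there is none. In the first case $N_{(0,t^*]}(0,k)\ge k-B$. So in both cases
$$k(1-t^*)\le B+\sup_t|N_{(0,t]}(0,k)-tk|.$$
By the DKW inequality (Massart, 1990), the supremum exceeds $u\sqrt k$ with probability at most $2e^{-2u^2}$. Thus
$$\mathbb E(1-t^*)\le C/\sqrt k.\tag{10}$$

**Competitive Ratio.** Fix $z\le k$, and consider the run with key $z$ removed and all other times unchanged. As a function of the arrival times, the algorithm does not use $n$. The two runs therefore agree before $U_z$, and the reduced run is independent of $U_z$. The reduced run has $n-1\ge k$ keys, so it satisfies (9) and (10).

Let $X^-(t)$ be the threshold of the reduced run, measured in its own ranks. The law of $X^-$ does not depend on $z$. Key $z$ is missed only if $X^-(U_z)<z$, or if the reduced run has exhausted its budget by time $U_z$. Hence
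$$\mathbb P(z\text{ is missed})\le\pi_z+\frac C{\sqrt k},\qquad\pi_z=\int_0^1\mathbb P(X^-(t)<z)\,dt.$$
The sequence $\pi_z$ is nondecreasing, and $\sum_{z\le k}\pi_z\le C\sqrt k$ by (9). Since $v_z$ is decreasing, Chebyshev's sum inequality gives
$$\sum_{z\le k}v_z\pi_z\le\frac C{\sqrt k}\sum_{z\le k}v_z.$$
The expected missed value is therefore an $O(1/\sqrt k)$ fraction of the optimum. ∎

### C.5 Proof of Theorem 4.2

**Reduction.** Let the best $k$ values tend to 1 and the others tend to 0. It suffices to show that $M=\Omega(\sqrt k\log^{1/4}k)$, where $M$ is the expected number of the best $k$ keys that are missed.

Represent the stream by i.i.d. uniform numbers $u_1,\dots,u_n$, where smaller is better. We may assume the register is occupied from the first arrival on. Let $x_t$ be its content when $u_t$ arrives.

Let $\mathcal A$ be the accepted set and let $\mathcal H$ be the set of keys below $1/2$. Since $|\mathcal A|\le k$, the expected symmetric difference between $\mathcal A$ and the best $k$ keys is at most $2M$. For $\mathcal H$ it is at most $\sqrt k$. The decision on $u_t$ depends on $u_t$ only through its comparison with $x_t$. Given the past, it therefore disagrees with membership in $\mathcal H$ with probability at least $|x_t-1/2|$. Consequently,
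$$R:=\mathbb E\sum_{t=2}^n|x_t-1/2|\le2M+\sqrt k.\tag{11}$$

**One Stored Key.** Suppose a key $x=u_s$ is stored at a step $s<n$. Let $D\in[1,n]$ be the number of later arrivals for which it is the stored key, and put $\Delta=|x-1/2|$.

Condition on the coins, on $u_1,\dots,u_{s-1}$, and on the comparison at step $s$. These determine whether $u_s$ is stored. Then $x$ is uniform on an interval $(a,1)$ or $(0,a)$, and by symmetry we consider the first. Given $x$, the later comparison outcomes are i.i.d. Bernoulli$(x)$, with law $\mathbb P_x$. The duration $D$ is a stopping time of these outcomes, whose rule does not depend on $x$.

For $0<\eta\le1/8$, we claim that under this conditioning
$$\mathbb E\big[D\,\mathbf 1[\Delta\le\eta]\big]\le C\Big(\frac1\eta+\frac{\eta n}{\sqrt{\ln(1/(4\eta))}}\Big)\mathbb E[D\Delta].\tag{12}$$
If $a\ge1/2+\eta$, the left side is zero. Otherwise the density of $x$ on $(a,1)$ lies in $[1,4]$. Define
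$$p=\sup_{|x'-1/2|\le\eta}\mathbb P_{x'}(D>\eta^{-2}).$$
The left side of (12) is at most $8\eta(\eta^{-2}+pn)$.

Now take $x=1/2+\Delta$ with $\eta\le\Delta\le1/4$, and let $j=\lfloor\Delta^{-2}\rfloor$. The event $\{D>j\}$ depends on the first $j$ outcomes. For $|x'-1/2|\le\eta$, Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb P_{x'}(D>j)^2\le\Big(1+\frac{(x-x')^2}{x(1-x)}\Big)^j\mathbb P_x(D>j)\le e^{22}\,\mathbb P_x(D>j).$$
Thus $\mathbb E_xD\ge e^{-22}p^2\Delta^{-2}$. Integrating over these $x$, and using $D\ge1$ for $x>3/4$, we obtain
$$\mathbb E[D\Delta]\ge\frac1{16}+e^{-22}p^2\ln\frac1{4\eta}.$$
This is at least $1/16$, and by AM–GM it is also at least $p\sqrt{\ln(1/(4\eta))}/C$. Inequality (12) follows.

**Total Loss.** Over all stored keys, the durations sum to $n-1$, and the products $D\Delta$ sum to $R$ in expectation. Keys with $\Delta>\eta$ account for at most $R/\eta$ steps in expectation. Summing (12) gives
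$$n-1\le CR\Big(\frac1\eta+\frac{\eta n}{\sqrt{\ln(1/(4\eta))}}\Big).$$
Taking $\eta=(\ln n)^{1/4}/\sqrt n$ yields $R=\Omega(\sqrt n\log^{1/4}n)$. The theorem follows from (11). ∎

### C.6 Proof of Theorem 4.3

Round $m$ down to a power of four, $m=4^L$. Put $\varepsilon=(k/m^2)^{1/3}\ge1$, and let $I\le J$ be the largest index with $\rho_I\ge1/\varepsilon$. For $0\le i\le I$, define
$$\mu_i=\frac{\varepsilon^3}{\rho_i},\qquad g_i=\lceil12(\sigma_i/m+\rho_i)\rceil=\lceil12\rho_i(\sqrt{\mu_i}+1)\rceil.$$
Since $1/\rho_i\le\sigma_i/m$ in this range, (1) gives $1/g_i\le h_i$ for $i\ge1$. We also have
$$g_I\le C\varepsilon,\qquad m^{-2}\le\mu_i\le\varepsilon^4,\qquad g_l\le C(2/3)^{(l-i)/2}g_i\quad(l\ge i).\tag{13}$$

#### C.6.1 Construction

Three components run in parallel. The first is the tracker, which keeps its own estimates.

**The Grid.** Start with $P_0=\{0\}$, center $c_0=0$, and $\hat r_0(0)=0$. In stage $i\le I$, the center is $c_i=X_{i-1}$. For each level $\ell=0,\dots,L$, watch the arrivals in
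$$A_{i,\ell}=\big(\tau_{i-1},\ \tau_{i-1}+1/(8^\ell g_i)\big].$$
Among them, keep the $m/2^\ell$ largest that are at most $c_i$ and the $m/2^\ell$ smallest that exceed $c_i$, or all of them if there are fewer. Let $P_i$ consist of these keys and $c_i$.

For $y\in\{0,\dots,n\}$, let $\phi_i(y)$ be the pivot of $P_i$ closest to $y$ among those between $y$ and $c_i$, inclusive. In stage $i$, retrain each $y\in P_i$ from $\phi_{i-1}(y)$, and then discard $P_{i-1}$.

**The Exact Block.** This component is the method of Munro & Paterson (1980). It prevents small errors from accumulating over the first stages. Say that $x\in\{0,\dots,n\}$ *survives* until time $t$ if
$$\Big|N_{(0,s]}(0,x)-\frac knN_{(0,s]}(0,n)\Big|\le m\qquad\text{for all }s\le t.$$
The keys seen so far divide $\{0,\dots,n\}$ into classes of equal prefix rank. By monotonicity, the survivors form at most $2m+1$ consecutive classes. Store the keys that delimit these classes and the prefix rank of the first class. After each arrival, update this information and drop the classes that violate the condition.

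Let $\mathcal W_i$ be the set of survivors at time $\tau_i$. At the end of stage $i$, overwrite $\hat r_i(y)$ with the exact value $r_i(y)$ for each $y\in P_i\cap\mathcal W_i$.

**Output.** After time $\tau_I$, only count. At the end of the stream, each $y\in P_I$ has the rank estimate
$$\hat y=\hat r_I(y)+N_{(\tau_I,1]}(0,y)=y+e_I(y).$$
Output the pivot that minimizes $|\hat y-k|$. If it is the sentinel $0$ or $n$, output the key of rank $1$ or $n$ instead. These two keys are easy to maintain, and the replacement does not increase the error.

**Space Consumption.** We have $|P_i|\le4m+1$, and at most two grids are held at once. The total is always $O(m)$ words.

#### C.6.2 Coverage

**Lemma C.1.** *For each $0\le i\le I$ there is a random variable $G_i\ge0$ with $\mathbb EG_i\le Cg_i$ such that*
$$|\phi_i(y)-k|\le1.1|y-k|+G_i\qquad\text{for all }y\in\{0,\dots,n\}.$$

*Proof.* For $i=0$ take $G_0=k$. For $i\ge1$, let $R=|c_i-k|$, so that $\|R\|_2\le Cmg_i$ by Theorem 3.4. Put $s_\ell=8^\ell g_i$. Lemma 3.2 with $\theta=1/21$ gives light variables $\Lambda_\ell$ such that
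$$\Big|N_{A_{i,\ell}}(k,x)-\frac{x-k}{s_\ell}\Big|\le\frac{|x-k|}{21s_\ell}+21\Lambda_\ell\qquad\text{for all }x.\tag{14}$$

Call level $\ell$ *complete* if at most $m/2^\ell$ integers in $[k-R,k+R]$ have their times in $A_{i,\ell}$. This interval contains $c_i$, so at a complete level all the real keys among these integers belong to $P_i$. By (14), the number of such integers is at most $3R/s_\ell+2+42\Lambda_\ell$. Since $m/2^\ell\ge2^\ell$,
$$\mathbb P(\ell\text{ is incomplete})\le\mathbb P(6R>4^\ell mg_i)+\mathbb P(2+42\Lambda_\ell>2^{\ell-1})\le C16^{-\ell}.\tag{15}$$

Let $y'=\phi_i(y)$. We may assume $|y'-k|>|y-k|$. Since $y'$ lies between $y$ and $c_i$, both $y$ and $y'$ then lie in $[k-R,k+R]$. If level $\ell$ is complete, no key strictly between them has its time in $A_{i,\ell}$, so $|N_{A_{i,\ell}}(y,y')|\le1$. Applying (14) at $y$ and $y'$,
$$|y'-y|\le\frac{|y-k|+|y'-k|}{21}+s_\ell(1+42\Lambda_\ell).$$
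This implies $|y'-k|\le1.1|y-k|+2s_\ell(1+42\Lambda_\ell)$.

We can therefore take $G_i=2s_\ell(1+42\Lambda_\ell)$ for the first complete level $\ell$, and $G_i=R$ if there is none. By (15), level $\ell$ is the first complete level with probability at most $C16^{-\ell}$. Hölder's inequality now gives
$$\mathbb EG_i\le C\sum_{\ell=0}^L8^\ell g_i\,\|1+\Lambda_\ell\|_8\,16^{-7\ell/8}+C\|R\|_2\,4^{-L}\le Cg_i.\qquad∎$$

Call stage $i$ *early* if $\mu_i<1$, and *late* otherwise. In an early stage, $\rho_i>\varepsilon^3\ge1$, so $\lambda_i>1/2$.

**Lemma C.2.** *For an early stage $i$, let $F_i$ be the event that some $x\in\{0,\dots,n\}$ with $|x-k|\le m/(2\tau_i)$ is not in $\mathcal W_i$. Then $\mathbb P(F_i)\le24\sqrt{\mu_i}$.*

*Proof.* Fix such an $x$, and let $w_z=\mathbf 1[z\le x]-k/n$ for $1\le z\le n$. Then $\sum_zw_z^2\le x+k$. The expression in the survival condition equals $s(x-k)+M(s)$, where
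$$M(s)=\sum_{z=1}^nw_z(\mathbf 1[U_z\le s]-s).$$
For $s\le\tau_i$, the first term has absolute value at most $m/2$. The process $M(s)/(1-s)$ is a martingale, with variance at most $(x+k)/\rho_i$ at time $\tau_i$. By Doob's maximal inequality and (13),
$$\mathbb P(x\notin\mathcal W_i)\le\frac{4(x+k)}{\rho_im^2}\le8\mu_i+\frac4m\le12\sqrt{\mu_i}.$$
Since $\mathcal W_i$ is an interval, it suffices to apply this to the two extreme values of $x$. ∎

#### C.6.3 Accuracy

**Lemma C.3.** *There is a random variable $H$ with $\mathbb EH\le C\varepsilon$ such that $|e_I(y)|\le\frac12|y-k|+H$ for every $y\in P_I$.*

*Proof.* Trace the pivots from which $y$ was retrained: $y_I=y$ and $y_i=\phi_i(y_{i+1})$. Put $d_i=|y_i-k|$. Lemma C.1 gives
$$d_i\le1.1^{I-i}d_I+\Gamma_i,\qquad\Gamma_i=\sum_{l=i}^{I-1}1.1^{l-i}G_l.\tag{16}$$
Since $1.1\sqrt{2/3}<1$, (13) implies $\mathbb E\Gamma_i\le Cg_i$. By (3), and because the error is reset to zero inside $\mathcal W_i$,
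$$|e_I(y)|\le\frac Ik+\sum_{i=1}^I\mathbf 1[y_i\notin\mathcal W_i]\big(|V_i(y_i)|+|V_i(y_{i-1})|\big).\tag{17}$$

Define
$$(\theta_i,\eta_i)=\begin{cases}\big(\mu_i^{-1/4}/(40\lambda_i),\ \mu_i^{1/4}\big)&\text{if stage }i\text{ is late},\\[2pt]\big(\mu_i^{1/8}/40,\ \mu_i^{1/8}\big)&\text{if stage }i\text{ is early}.\end{cases}$$
In a late stage, $40\theta_i=\mu_i^{-1/4}+(\varepsilon\rho_i)^{-3/4}\le2$ and $40\theta_i\tau_i=(\varepsilon\rho_i)^{-3/4}$. In an early stage, $40\theta_i\tau_i\le1/\rho_i\le(\varepsilon\rho_i)^{-3/4}$. Thus $\theta_i\le1$ in both cases, and
$$\theta_i\tau_i\le\tfrac1{40}(2/3)^{3(I-i)/4},\qquad\theta_i\tau_ig_i\le C\eta_i,\qquad\sum_{i=1}^I\eta_i\le C\varepsilon.\tag{18}$$
The last bound holds because $\mu_i$ grows geometrically and $\mu_I\le\varepsilon^4$.

Let $\Lambda_i$ be the light variable in (4) for $\theta_i$. We claim that the $i$-th summand of (17) is at most
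$$\theta_i\tau_i(2d_i+d_{i-1})+Q_i,\tag{19}$$
where $Q_i$ does not depend on $y$ and $\mathbb EQ_i\le C\eta_i$.

In a late stage, (4) gives this with $Q_i=12\Lambda_i/(\theta_i\lambda_i)=480\eta_i\Lambda_i$.

In an early stage, (4) bounds the summand by
$$\theta_i\tau_i(d_i+d_{i-1})+\frac{24\Lambda_i}{\theta_i}\mathbf 1[y_i\notin\mathcal W_i].$$
We have $\mathbf 1[y_i\notin\mathcal W_i]\le\mathbf 1[F_i]+\sqrt{2\tau_id_i/m}$, and AM–GM gives
$$\frac{24\Lambda_i}{\theta_i}\sqrt{\frac{2\tau_id_i}m}\le\theta_i\tau_id_i+\frac{288\Lambda_i^2}{\theta_i^3m}.$$
So (19) holds with
$$Q_i=\frac{24\Lambda_i\mathbf 1[F_i]}{\theta_i}+\frac{288\Lambda_i^2}{\theta_i^3m}.$$
By Cauchy–Schwarz, Lemma C.2 and $1/m\le\sqrt{\mu_i}$,
$$\mathbb EQ_i\le C\big(\mu_i^{1/4-1/8}+\mu_i^{1/2-3/8}\big)\le C\eta_i.$$

Now substitute (16) into (19) and sum over $i$. By (18), the coefficient of $d_I$ is at most
$$\frac{3.1}{40}\sum_{j\ge0}\big(1.1\,(2/3)^{3/4}\big)^j<\frac12.$$
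The remaining terms sum to
$$H=\frac Ik+\sum_{i=1}^I\big(\theta_i\tau_i(2\Gamma_i+\Gamma_{i-1})+Q_i\big),$$
which does not depend on $y$. Since $g_{i-1}\le2g_i$ and $I/k\le C$, (18) gives $\mathbb EH\le C\varepsilon$. ∎

**Total Error.** Let $Y$ be the selected pivot, and let $y^*=\phi_I(k)$. Lemma C.1 gives $|y^*-k|\le G_I$. By Lemma C.3 and the choice of $Y$,
$$\tfrac12|Y-k|-H\le|\hat Y-k|\le|\hat y^*-k|\le\tfrac32G_I+H.$$
Therefore
$$\mathbb E|Y-k|\le3\,\mathbb EG_I+4\,\mathbb EH\le C\varepsilon=C(k/m^2)^{1/3}.\qquad∎$$
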